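\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Computational Limits of Forecast-driven Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor-based forecasting compresses a panel of time series into linear features and forecasts from their past. He, Huang and Yang (2021) sought the features with the smallest forecast error through two successive eigenanalyses. We study how close any algorithm can come to this goal in the worst case, for one-step linear forecasts of a stationary panel with known autocovariances. When the past of the features may be used freely, one eigenanalysis attains at least $1/\kappa$ of the best possible reduction in mean squared error, where $\kappa$ is the condition number of the whitened spectral density. The exponent is sharp: for moving averages of unbounded order, attaining $1/\kappa^{1-\varepsilon}$ is NP-hard. For such processes it is also NP-hard to tell whether one factor with a univariate forecast explains $99\%$ of the variance of the panel, or any fixed number of factors explains at most $1\%$. When the number of factors is half the number of series, the problem stays NP-hard to a fixed accuracy for well-conditioned processes of order one or two. For a growing number of independent copies of such a process, the optimal error per series converges, but no algorithm, whatever its running time, computes the limit to within a certain absolute constant.
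\end{abstract}

\noindent{\it Keywords:} Factor model; high dimensional time series; hardness of approximation; undecidability.

\section{Introduction}

Life annuities and pensions are valued from forecasts of death rates at many ages. The panels involved have about as many series as observations, so they are compressed before they are forecast. Since Lee and Carter (1992), the usual method has been to form a few linear features, forecast each by a time series model, and map the forecasts back to the ages; see also Hyndman and Ullah (2007). The features are normally principal components, which are chosen without regard to forecasting.

He, Huang and Yang (2021) asked for the features that forecast best. They split the forecast error into a modelling error, an estimation error and a factor forecasting error. Features with large variance reduce the first, and features with strong serial dependence reduce the third. Their forecast-driven hierarchical factor model (FHFM) therefore takes some features from the lag-one autocovariance matrix and the rest from the covariance matrix of the residuals. Their theory gives convergence rates. It leaves open how to find the features that minimize the \emph{sum} of the modelling and factor forecasting errors, and whether an eigenanalysis can find them.

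Related questions have a long history. Box and Tiao (1977) found the features that are most predictable from the past of the whole panel by an eigenanalysis. Once only the past of the features is retained, the information set depends on the unknown features. Criteria of this kind appear in index models (Reinsel, 1983), predictable feature analysis (Richthofer and Wiskott, 2015), dynamical components analysis (Clark et al., 2019) and reduced-dimensional autoregression (Mo and Qin, 2024). They are treated by relaxations or local iterations. Barratt et al.\ (2021) give further references. To our knowledge, it was not known whether an efficient method could attain, or approximate, the smallest forecast error.

We answer this question for one-step linear forecasts, with the autocovariances given exactly. Call the reduction in mean squared error the \emph{gain}.
\begin{enumerate}
\item \emph{Eigenanalysis has the best possible exponent.} Suppose the past of the features may be used freely. A whitened, all-lag version of the first step of the FHFM attains $1/\kappa$ of the optimal gain, where $\kappa$ is the condition number of the whitened spectral density (Theorem 1). Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method attains $1/\kappa^{1-\varepsilon}$ for all finite moving averages (Theorem 2(b)).
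\item \emph{Without control of $\kappa$, no fixed fraction of the optimal gain can be guaranteed.} For finite moving averages it is NP-hard to distinguish panels that one factor forecasts almost perfectly from panels for which any fixed number of factors is almost useless (Theorem 2(a)).
\item \emph{Short memory and good conditioning do not remove the difficulty.} Let the number of factors be half the number of series. For the type of forecast used in the FHFM, the optimal error per series is NP-hard to approximate within a constant, even for a VAR(1) close to independent AR(1) series (Theorem 3). Its limit over many independent populations cannot be computed to within a constant at all (Theorem 4). When the past of the features is used freely, both statements hold for moving averages of order two.
\end{enumerate}
The negative results concern the worst case. They say nothing about the performance of a method on a particular mortality table.

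Section 2 defines the criteria and gives the algorithm. Section 3 relates the problem to earlier work. Section 4 states the theorems, and Section 5 concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\tr(X^\top Y)$. Symmetric matrices are compared in the positive semidefinite order. A \emph{reflection} is a real symmetric orthogonal matrix. The symbol $\int$ denotes the average over frequencies $\omega\in[-\pi,\pi]$.

\section{Model and Criteria}

\subsection{Factor-based Forecasts}

Let $y_t\in\R^P$ be weakly stationary with mean zero, autocovariances $\Gamma_h=\E(y_{t+h}y_t^\top)$ and spectral density $f(\omega)=\sum_h\Gamma_he^{-ih\omega}$.

\begin{assu}[Conditioning]\label{a1}
$\Gamma_0>0$, and $c_-\Gamma_0\le f(\omega)\le c_+\Gamma_0$ for all $\omega$, where $0<c_-\le c_+<\infty$. The least possible ratio $c_+/c_-$ is denoted by $\kappa$.
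\end{assu}

A $P\times r$ matrix $B=(b_1,\dots,b_r)$ with $B^\top B=I$ defines the factors $k_t=B^\top y_t$. We consider three forecasts of $y_{t+1}$.
\begin{enumerate}
\item \emph{Separate}: $B\hat k$, where $\hat k_j$ is the best linear forecast of $k_{j,t+1}$ from its own past. This is the population version of the FHFM forecast, with $B$ holding both sets of loadings.
\item \emph{Joint}: $B\hat k$, where $\hat k$ is the best linear forecast of $k_{t+1}$ from $k_t,k_{t-1},\dots$.
\item \emph{Unrestricted}: the best linear forecast of $y_{t+1}$ from $k_t,k_{t-1},\dots$.
\end{enumerate}
For the first two, the mean squared error is
\[
\E\|y_{t+1}-Bk_{t+1}\|^2+\E\|k_{t+1}-\hat k\|^2,
\]
the modelling error plus the factor forecasting error. Write the mean squared error of forecast $i$ as $\tr\Gamma_0-G_i(B)$. The gains satisfy $G_1\le G_2\le G_3$. The optimal gain with $r$ factors is $G_i^*(r)=\sup_BG_i(B)$.

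Let $\mathcal T$ be the covariance operator of $(k_t,k_{t-1},\dots)$ and let $\mathcal C=(\Gamma_1B,\Gamma_2B,\dots)$. The normal equations give
\begin{equation}\label{gain}
G_3(B)=\tr(\mathcal C\mathcal T^{-1}\mathcal C^\top),\qquad
G_2(B)=\tr(B^\top\mathcal C\mathcal T^{-1}\mathcal C^\top B),\qquad
G_1(B)=\sum_jG_2(b_j).
\end{equation}
In computational statements, a moving average of order $L$ is given by the list of rational matrices $\Gamma_0,\dots,\Gamma_L$. A VAR(1) is given by $\Gamma_0$ and $\Gamma_1$.

\subsection{Short Memory and Many Populations}

Theorems 3 and 4 concern very simple processes. Fix $0<\theta\le1/5$.

\begin{assu}[Short memory]\label{a2}
$P$ is even, and the autocovariance matrices are rational and symmetric.
\begin{itemize}
\item For forecasts $i=1,2$, the process is a VAR(1) with $\|\Gamma_0-I\|\le\theta$ and $\|\Gamma_1-I/2\|\le\theta$.
\item For forecast $i=3$, it is a moving average of order two with $\Gamma_0=I$ and $\|\Gamma_1\|,\|\Gamma_2\|\le\theta$.
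\end{itemize}
\end{assu}

Now stack $n$ independent copies of $y_t$, as for $n$ populations that follow the same law. The stacked panel has autocovariances $\Gamma_h\otimes I_n$. Let $g_i(n)$ be its optimal gain with $nP/2$ factors, divided by the number $nP$ of series. Gains add when factors are chosen separately in independent panels, so $ng_i(n)$ is superadditive. Hence
\begin{equation}\label{limit}
g_i(\infty):=\lim_{n\to\infty}g_i(n)=\sup_ng_i(n)
\end{equation}
exists. The limiting optimal error per series is $P^{-1}\tr\Gamma_0-g_i(\infty)$.

\subsection{Practical Algorithm}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Form $W=\Gamma_0^{-1/2}\big(\sum_{h\ge1}\Gamma_h^\top\Gamma_h\big)\Gamma_0^{-1/2}$.
\item Let $V$ hold orthonormal eigenvectors for the $r$ largest eigenvalues of $W$.
\item Return an orthonormal basis $\widehat B$ of the column space of $\Gamma_0^{-1/2}V$.
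\end{enumerate}

\section{Relationship with Existing Methods}

\subsection{Static and Dynamic PCA}

Each ingredient of the FHFM is exactly optimal in an extreme case. Consider a VAR(1) and forecasts 1 and 2.

If $\Gamma_1=\rho\Gamma_0$, the gain is $\rho^2\tr(B^\top\Gamma_0B)$, so static PCA is optimal.

If $\Gamma_0=I$ and $\Gamma_1$ is symmetric, the gain is at most $\tr(B^\top\Gamma_1^2B)$, with equality when the columns of $B$ are eigenvectors of $\Gamma_1$. The leading eigenspace of $\Gamma_1\Gamma_1^\top$ is then optimal. This is the dynamic PCA of Lam, Yao and Bathia (2011), of which Algorithm 1 is a whitened variant.

The instances in Theorems 3 and 4 for forecasts 1 and 2 are small perturbations of a process that belongs to both cases. Their difficulty comes from the trade-off between variance and lag-one dependence that motivated the FHFM.

\subsection{Earlier Complexity Results}

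Selecting sensors from a finite list for a Kalman filter has no constant-factor approximation unless $\mathsf P=\mathsf{NP}$ (Ye et al., 2021). That problem is discrete from the outset, whereas every linear feature is allowed here. General quadratic optimization over subspaces is NP-hard (Lai et al., 2024), and the noncommutative Grothendieck problem is hard to approximate (Bri\"et et al., 2017). Those objectives have an arbitrary four-index array of coefficients. In Theorems 3 and 4 the input is two bounded matrices.

The proofs use several known ideas. The argument for Theorem 1 parallels the analysis of marginal screening by Das and Kempe (2011). The passage from set cover to linear equations is due to Arora et al.\ (1997), and its amplification by expander walks follows Alon et al.\ (1995) and Feldman et al.\ (2009). The source of undecidability is the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji et al.\ (2020). Controlling a large space by a bounded number of matrices is the idea of quantum expanders, as in Aharonov et al.\ (2014). Our perturbation step is in the spirit of Kempe et al.\ (2006).

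\section{Computational Properties}

\begin{thm}\label{t1}
Under Assumption \ref{a1}, the output of Algorithm 1 satisfies $G_3(\widehat B)\ge G_3^*(r)/\kappa$ for every $r\le P$.
\end{thm}

This bound is elementary. The next theorem shows that its exponent cannot be improved.

\begin{thm}\label{t2}
Fix $\varepsilon\in(0,1/2)$ and an integer $m\ge1$. For finite moving averages satisfying Assumption \ref{a1}, with the dimension and the order part of the input, the following problems are NP-hard.
\begin{enumerate}
\item[(a)] Distinguish $G_1^*(1)\ge(1-\varepsilon)\tr\Gamma_0$ from $G_3^*(m)\le\varepsilon\tr\Gamma_0$.
\item[(b)] Given also rational numbers $\gamma>0$ and $\bar\kappa\ge\kappa$, distinguish $G_3^*(1)\ge\gamma$ from $G_3^*(m)\le\gamma/(2\bar\kappa^{1-\varepsilon})$.
\end{enumerate}
\end{thm}

\begin{remark}
Part (a) compares the weakest forecast with the strongest, so it applies to all three. In both parts the order and $\kappa$ grow polynomially with $P$.
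\end{remark}

\begin{remark}\label{r2}
In these instances $\|f\|$ and $\|f^{-1}\|$ are polynomially bounded. The Neumann series for the banded operator $\mathcal T$ in \eqref{gain} therefore evaluates $G_i(B)$ to any inverse polynomial accuracy in polynomial time. Thus an algorithm that finds good loadings also solves the decision problems. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds $m$ factors with $G_3\ge\kappa^{-(1-\varepsilon)}G_3^*(1)$, or with $G_i$ at least a fixed fraction of $G_i^*(1)$.
\end{remark}

\begin{thm}\label{t3}
There is $c>0$, depending only on $\theta$, such that the following is NP-hard for each $i\in\{1,2,3\}$. Given a process satisfying Assumption \ref{a2} and a rational $\gamma$, distinguish
\[
G_i^*(P/2)\ge(\gamma+c)P\qquad\text{from}\qquad G_i^*(P/2)\le\gamma P.
\]
\end{thm}

\begin{thm}\label{t4}
There is $c>0$, depending only on $\theta$, with the following property. For each $i\in\{1,2,3\}$, an algorithm maps every Turing machine to a process satisfying Assumption \ref{a2} and a rational $\gamma$, such that
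\[
g_i(\infty)\ge\gamma+c\ \text{ if the machine halts},\qquad g_i(\infty)\le\gamma\ \text{ otherwise}.
\]
Consequently no algorithm computes $g_i(\infty)$ to within $c/3$ for all such processes.
\end{thm}

\begin{remark}
For PCA, the optimal retained variance per series does not depend on $n$ and is read off the eigenvalues of $\Gamma_0$. Theorem \ref{t4} excludes any computable formula for its forecast-driven counterpart. Each $g_i(n)$ can be computed to any accuracy by a finite search. Hence no computable function of the process bounds the number of populations that must be pooled to come within $c/4$ of the limit. This happens although the populations are independent and their law is known.
\end{remark}

\begin{remark}
The constant $c$ is small, and we have not tried to evaluate it. It does not depend on $P$, on $n$ or on the size of the machine.
\end{remark}

\section{Conclusion}

Choosing factors for their variance is an eigenvalue problem. Choosing them for their forecast error is NP-hard, and at a compression rate of one half its many-population limit is uncomputable. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time hierarchy of eigenanalyses is optimal for every stationary panel. For the unrestricted forecast, however, a single eigenanalysis already has the best exponent of $\kappa$ that an efficient method can guarantee.

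Two questions remain open. One is the best approximation ratio for the separate and joint forecasts when $\kappa$ is bounded. The other is which properties of mortality data, such as smoothness in age, make the optimal factors easy to find.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aharonov, D., Harrow, A., Landau, Z., Nagaj, D., Szegedy, M. and Vazirani, U. (2014). Local tests of global entanglement and a counterexample to the generalized area law. \emph{Proc. FOCS}.

Alon, N., Feige, U., Wigderson, A. and Zuckerman, D. (1995). Derandomized graph products. \emph{Comput. Complexity} 5.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54.

Barratt, S., Dong, Y. and Boyd, S. (2021). Low rank forecasting. arXiv:2101.12414.

Bekka, B., de la Harpe, P. and Valette, A. (2008). \emph{Kazhdan's Property (T)}. Cambridge University Press.

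Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. \emph{Proc. STOC}.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. \emph{Biometrika} 64.

Bri\"et, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13.

Clark, D., Livezey, J. and Bouchard, K. (2019). Unsupervised discovery of temporal structure in noisy data with dynamical components analysis. arXiv:1905.09944.

Culf, E. and Mastel, K. (2024). RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proc. ICML}.

Dong, Y., Fu, H., Natarajan, A., Qin, M., Xu, H. and Yao, P. (2024). The computational advantage of MIP$^*$ vanishes in the presence of noise. \emph{Proc. CCC}.

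Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.

Feldman, V., Gopalan, P., Khot, S. and Ponnuswami, A. (2009). On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.} 39.

He, L., Huang, F. and Yang, Y. (2021). A forecast-driven hierarchical factor model with application to mortality data. arXiv:2102.04123.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43.

Hyndman, R. J. and Ullah, M. S. (2007). Robust forecasting of mortality and fertility rates: a functional data approach. \emph{Comput. Statist. Data Anal.} 51.

Ji, Z., Natarajan, A., Vidick, T., Wright, J. and Yuen, H. (2020). MIP$^*$ = RE. arXiv:2001.04383.

Kempe, J., Kitaev, A. and Regev, O. (2006). The complexity of the local Hamiltonian problem. \emph{SIAM J. Comput.} 35.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

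Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98.

Lee, R. D. and Carter, L. R. (1992). Modeling and forecasting US mortality. \emph{J. Amer. Statist. Assoc.} 87.

Mo, Y. and Qin, S. J. (2024). Probabilistic reduced-dimensional vector autoregressive modeling with oblique projections. arXiv:2401.07206.

Reinsel, G. (1983). Some results on multivariate autoregressive index models. \emph{Biometrika} 70.

Richthofer, S. and Wiskott, L. (2015). Predictable feature analysis. \emph{Proc. ICMLA}.

Ye, L., Woodford, N., Roy, S. and Sundaram, S. (2021). On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. \emph{IEEE Trans. Automat. Control} 66.
\par}

\appendix
\section{Appendix: Proof of Theorems}

\subsection*{Useful Lemmas}

Lemmas \ref{cover}--\ref{T} are known results. Lemmas \ref{list} and \ref{smooth} are proved here.

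\begin{lem}[Bellare et al., 1993; see Arora et al., 1997]\label{cover}
For every constant $A>1$ the following is NP-hard. Given $d$ subsets of a finite set and an integer $\nu\le d$, distinguish the case \textup{YES}, in which some $\nu$ of the subsets partition the set, from the case \textup{NO}, in which every cover uses at least $A\nu$ subsets.
\end{lem}

By adding empty subsets, we may assume that $d$ is a power of two and exceeds both the size of the ground set and any prescribed constant.

\begin{lem}[Alon et al., 1995; Hoory et al., 2006, Sections 3 and 8]\label{walk}
Fix $\eta>0$. On any square number of vertices one can construct, in polynomial time, a regular multigraph of constant degree whose nontrivial normalized eigenvalues have modulus at most $\eta$. A stationary walk of $\ell$ steps on it stays in a set of density $\beta$ with probability at most $(\beta+\eta)^\ell$. If $\beta>6\eta$, this probability is at least $\beta(\beta-2\eta)^\ell$.
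\end{lem}

For a square matrix, let $\tau$ be the trace divided by the size, and put $\|X\|_2^2=\tau(X^\top X)$. A \emph{game} with $q$ answers is a list of question pairs $(x_e,x_e')$, $e=1,\dots,M$, with payoffs $V_e(a,b)\in\{0,1\}$ for $1\le a,b\le q$. A \emph{strategy of dimension $n$} consists of real positive semidefinite $n\times n$ matrices with $\sum_aX_a^x=I=\sum_bY_b^{x'}$ for all questions. Its value is
\[
\frac1M\sum_e\sum_{a,b}V_e(a,b)\,\tau\big(X_a^{x_e}Y_b^{x_e'}\big).
\]
Let $\overline v_n$ be the largest value, and $\underline v_n$ the largest value when all the matrices are projections. By linearity in each player's strategy, $\overline v_1=\underline v_1$.

\begin{lem}\label{games}
There are an integer $q$ and a rational $s<1$ for which the following hold for games with $q$ answers.
\begin{enumerate}
\item[(i)] It is NP-hard to distinguish $\underline v_1=1$ from $\overline v_1\le s$, even if each question occurs in at most five pairs.
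\item[(ii)] An algorithm maps every Turing machine to a game such that $\underline v_n=1$ for some $n$ if the machine halts, and $\overline v_n\le s$ for all $n$ otherwise.
\end{enumerate}
\end{lem}

Part (i) is the PCP theorem for the clause--variable game of 3SAT-5 (Feige, 1998). Part (ii) is the theorem of Ji et al.\ (2020), in the form with constant answer length due to Dong et al.\ (2024); see also Culf and Mastel (2024). Our values are winning probabilities with a maximally entangled state, and the perfect strategies in the halting case are projective strategies of this kind. A complex strategy gives a real one of twice the dimension with the same value.

\begin{lem}[Property (T); see Bekka et al., 2008]\label{T}
There is a constant $C_0$ such that, in every orthogonal representation of $SL_3(\mathbb Z)$, the squared distance from a vector $z$ to the invariant vectors is at most $C_0\sum_g\|gz-z\|^2$. The sum is over the six elementary matrices $g=I+e_ie_j^\top$, $i\ne j$.
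\end{lem}

Index the coordinates of $\R^{1+d}$ by $0,\dots,d$. For a subspace $S$ and a real matrix $F>0$, put
\[
\mu_S(F)=\inf\{b^\top Fb:\ b\in S,\ b_0=1\},
\]
with $\inf\emptyset=\infty$. When finite, $\mu_S$ is positive, increasing and concave in $F$. In that case, if the real and imaginary parts of a complex vector $z$ lie in $S$, then
\begin{equation}\label{mu}
z^*Fz\ge\mu_S(F)\,|z_0|^2.
\end{equation}

\begin{lem}\label{list}
Fix integers $m\ge1$ and $p\ge4$, and take $A$ large enough in Lemma \ref{cover}. Put $\sigma=d^{-p}$. From an instance and an integer $1\le\ell\le\log_2d$, one can compute in polynomial time a list of rational matrices $F_j$ of size $1+d$, with $\sigma I\le F_j\le d^3I$ and average at least $d^{-4}I$, such that:
\begin{enumerate}
\item[(i)] In the case \textup{YES}, some $b=(1,u)$ with $u\in\{0,1\}^d$ has $b^\top F_jb\le2d\sigma$ for a fraction at least $2^{-\ell}$ of the list.
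\item[(ii)] In the case \textup{NO}, every $S$ of dimension at most $m$ has $\mu_S(F_j)<d^{-4}$ for a fraction at most $2^{-p\ell}$ of the list.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z$ be the element--subset incidence matrix. For $J\subset\{1,\dots,d\}$ and $b=(b_0,u)$, define $F_J$ by
\[
b^\top F_Jb=\|Zu-b_0\mathbf 1\|^2+\sum_{i\in J}u_i^2+\sigma\|b\|^2.
\]
Then $\sigma I\le F_J\le d^3I$. We define a random $J$ with polynomially many equally likely outcomes, and list the corresponding matrices.

Put $R=m(p+3)+1$, $\eta=2^{-p}/(2R)$ and $A=2/\eta^2$. Choose a power $\rho$ of $1/2$ with $\eta/2<\rho\nu\le\eta$. Embed $\{1,\dots,d\}$ in a binary field $\mathbb F$ of size $O(d)$ and at least $1/\rho$, and fix $\mathbb F_0\subset\mathbb F$ of density $\rho$. Attach to $(\alpha,\beta)\in\mathbb F^2$ the set $\{i:\alpha i+\beta\in\mathbb F_0\}$. For a uniform pair, the indices enter this set pairwise independently with probability $\rho$. So the set meets $\nu$ given indices with probability at most $\eta$. By Chebyshev's inequality, it misses $A\nu$ given indices with probability at most $1/(\rho A\nu)\le\eta$.

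Take $R$ independent walks of $\ell$ steps on $\mathbb F^2$, using Lemma \ref{walk}. Let $J$ be the union of the sets attached to all visited vertices. Each index lies in $J$ with probability at least $\rho\ge d^{-2}$. Also $\|b\|^2\le2\|Zu-b_0\mathbf 1\|^2+(2d+1)\|u\|^2$. Hence the average of $F_J$ is at least $d^{-4}I$.

For (i), let $u$ be the indicator of the partition. The set $J$ avoids its support with probability at least $(1-4\eta)^{R\ell}\ge2^{-\ell}$. In that event $b^\top F_Jb=\sigma(1+\nu)\le2d\sigma$.

For (ii), reveal the walks one at a time. Let $F$ and $F'$ be the matrices before and after a walk, so that $F'\ge F$. Suppose $\mu_S(F)<d^{-4}$, with minimizer $b=(1,u)$. Every entry of $Zu$ exceeds $1/2$, so $\{i:u_i\ge1/(2d)\}$ is a cover. It has at least $A\nu$ members, and the sets along the walk all miss it with conditional probability at most $(2\eta)^\ell$. If one of them meets it, then
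\[
b^\top F'b\ge1/(4d^2)\ge d\;b^\top Fb.
\]
The determinant of the quadratic form restricted to $S$ is then multiplied by at least $d$. This determinant lies between $d^{-p\dim S}$ and $d^{3\dim S}$, so such an increase occurs at most $R-1$ times.

If $\mu_S(F_J)<d^{-4}$ at the end, the same was true before every walk. Some walk must therefore have missed its cover. This has probability at most $R(2\eta)^\ell\le2^{-p\ell}$.
\end{proof}

\begin{lem}\label{smooth}
Let $F^\circ(\omega)$ be an even step function with rational positive definite values and with jumps at rational multiples of $\pi$. Suppose its description length and norm are polynomial in $d$, and let $\delta$ be a fixed negative integer power of $d$. In polynomial time one can compute an order $L$ and a cosine polynomial $F$ of degree at most $L$, with rational symmetric coefficients, such that
\[
\mathcal K_LF^\circ\le F\le\mathcal K_LF^\circ+\delta I,\qquad \int\|F-F^\circ\|\le\delta,\qquad \int|\mathcal K_L1_E-1_E|\le\delta
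\]
for every union $E$ of steps. Here $\mathcal K_L$ is the Fej\'er mean. Moreover, whenever $\mu_S$ is finite,
\begin{equation}\label{jensen}
\int\log\mu_S(F)\ge\int\log\mu_S(F^\circ),\qquad \int\frac1{\mu_S(F)}\le\int\frac1{\mu_S(F^\circ)}.
\end{equation}
\end{lem}

\begin{proof}
The $L^1$ error of the Fej\'er mean is $O(L^{-1}\log L)$ times the total variation, so a polynomial $L$ makes these errors at most $\delta/2$. Round the coefficients of $\mathcal K_LF^\circ$ to rationals with uniform error at most $\delta/4$, and add $(\delta/4)I$. The inequalities \eqref{jensen} follow from monotonicity and Jensen's inequality, since $\log\mu_S$ is concave and $1/\mu_S$ is convex.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

The gain $G_3$ depends only on the span of $B$, and its formula in \eqref{gain} holds for any basis. Every $r$-dimensional subspace has a basis $\Gamma_0^{-1/2}V$ with $V^\top V=I$. In this basis the spectral density of the factors, and hence $\mathcal T$, lies between $c_-I$ and $c_+I$. Also $\|\mathcal C\|_F^2=\tr(V^\top WV)$. Therefore
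\[
\tr(V^\top WV)/c_+\le G_3\le\tr(V^\top WV)/c_-.
\]
Algorithm 1 maximizes $\tr(V^\top WV)$, and the result follows. \qed

\subsection*{Proof of Theorem \ref{t2}}

\noindent\textbf{Part (a).} Let $p$ be a large perfect square. Apply Lemma \ref{list} with $\ell=1$ and with $m+1$ in place of $m$. Put $\Delta=\diag(1,d,\dots,d)$ and $w=1/(\sqrt p\log_2d)$. Divide a symmetric set of frequencies of normalized measure $w$ into equal symmetric bands, one for each $F_j$. Define
\[
F^\circ=d^{-7}\Delta F_j\Delta\ \text{ on band }j,\qquad F^\circ=e_0e_0^\top+\sigma I\ \text{ elsewhere}.
\]
Let $y_t$ have the spectral density $F$ given by Lemma \ref{smooth} with $\delta=d^{-p-9}$. Then $F,F^\circ\ge d^{-p-7}I$, and $\tr\Gamma_0=1+o(1)$ as $d\to\infty$.

In the case YES, take $b=(1,u/d)$, so that $\|b\|^2\le1+1/d$. The function $b^\top F^\circ b$ lies in $[1,1+2\sigma]$ off the bands. It is at most $1$ on all bands and at most $\sigma$ on at least half of them. The logarithms of $b^\top Fb$ and $b^\top F^\circ b$ differ by at most $d^{-2}$ in $L^1$. So $b^\top y_t$ has variance $1+o(1)$, and by Kolmogorov's formula its innovation variance is
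\[
\exp\int\log b^\top Fb\le(1+o(1))\,\sigma^{w/2}=(1+o(1))\,2^{-\sqrt p/2}.
\]
Thus $G_1(b/\|b\|)\ge1-2^{-\sqrt p/2}-o(1)$.

In the case NO, let $S$ be spanned by $e_0$ and any $m$ loading vectors. Consider a finite linear forecast of coordinate $0$ from the past factors. Its error has variance $\int z^*Fz$, where $z(\omega)=e_0+\sum_{h\ge1}c_he^{ih\omega}$ and $c_h\in S$. The coordinate $z_0$ is a polynomial with constant term $1$, so $\int\log|z_0|\ge0$. By \eqref{mu}, Jensen's inequality and \eqref{jensen}, the error variance is at least $\exp\int\log\mu_S(F^\circ)$.

Off the bands, $\mu_S(F^\circ)\ge1$. On band $j$ it equals $d^{-7}\mu_{\Delta S}(F_j)$. This is at least $d^{-11}$, except on a fraction at most $2^{-p}$ of the bands, where it is at least $d^{-7-p}$. The error variance is therefore at least $d^{-12w}=2^{-12/\sqrt p}$. Hence $G_3^*(m)\le\tr\Gamma_0-2^{-12/\sqrt p}$.

Taking $p$ large, and then $d$ larger than a constant, proves (a).

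\medskip
\noindent\textbf{Part (b).} Let $p\ge18/\varepsilon$ be even, and apply Lemma \ref{list} with $\ell=\log_2d$. Divide all frequencies into equal symmetric bands, and put $F^\circ=F_j$ on band $j$. Take $F$ and $L$ from Lemma \ref{smooth} with $\delta=\sigma d^{-5}$. Let $\xi_t$ have spectral density $F$, and let $\zeta_t,\zeta_t'$ be scalar white noises of unit variance, the three processes being independent. Define the moving average
\[
y_t=\big(o_t,\ \sigma d^{-2}x_t\big),\qquad o_t=\zeta_{t-L-1}+\zeta_t',\qquad x_t=\sqrt\sigma\,\zeta_te_0+\xi_t .
\]
The second block of $y_t$ has total variance at most $\sigma$.

The number $\kappa$ is unchanged by rescaling coordinates. The spectral density of $(o_t,x_t)$ lies between $\sigma I$ and $2d^3I$, and its covariance matrix lies between $d^{-4}I$ and $2d^3I$. Hence $\kappa\le4d^{10}/\sigma\le\bar\kappa:=d^{p+11}$.

In the case YES, use a factor proportional to $b^\top x_t$, with $b$ from Lemma \ref{list}(i). Let $E$ be the union of the bands on which $b^\top F_jb\le2d\sigma$. Its normalized measure satisfies $|E|\ge1/d$. The function $\psi=\mathcal K_L1_E$ takes values in $[0,1]$. With its Fourier coefficients $\psi_h$, put
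\[
v=\sum_{|h|\le L}\psi_h\,b^\top x_{t-L+h}.
\]
This variable is available at time $t$. Its covariance with $o_{t+1}$ is $\sqrt\sigma|E|$, and
\[
\operatorname{var}v=\int\psi^2(\sigma+b^\top Fb)\le3d\sigma|E|+3d^4\delta\le4d\sigma|E|.
\]
Regressing $o_{t+1}$ on $v$ gives $G_3^*(1)\ge|E|/(4d)\ge\gamma:=1/(4d^2)$.

In the case NO, take any $m$ loading vectors, and let $S$ be the span of their second blocks. A finite combination of past factors has the form $v=\sum_{h\ge0}(a_ho_{t-h}+c_h^\top x_{t-h})$ with $c_h\in S$. Its covariance with $o_{t+1}$ is $\sqrt\sigma\,e_0^\top c_L$, which vanishes if $\mu_S=\infty$. Otherwise put $z=\sum_hc_he^{ih\omega}$. The part of $v$ that involves $\xi$, together with \eqref{mu} and the Cauchy--Schwarz inequality, gives
\[
\operatorname{var}v\ge\int z^*Fz\ge\int\mu_S(F)|z_0|^2\ge(e_0^\top c_L)^2\Big/\int\frac1{\mu_S(F)}.
\]
By \eqref{jensen}, Lemma \ref{list}(ii) and $\mu_S(F_j)\ge\sigma$, the last integral is at most $d^4+d^{-p}/\sigma=d^4+1$. So the gain in the first coordinate is at most $\sigma(d^4+1)$. Adding the second block,
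\[
G_3^*(m)\le2d^{4-p}\le\gamma/(2\bar\kappa^{1-\varepsilon}),
\]
because $\varepsilon p\ge18$ and $d\ge16$. \qed

\subsection*{Proof of Theorems \ref{t3} and \ref{t4}}

We turn a game into a process whose optimal gain for $n$ populations records the value of the game in dimension $n$. Take $q$ and $s$ from Lemma \ref{games}, and put $\eta=(1-s)/10$. All constants, including those in $O(\cdot)$, are independent of the game and of $n$. A matrix built from the game acts at level $n$ through its Kronecker product with $I_n$, which we suppress.

A \emph{trace form} is a function of reflections $D_i$ of the type
\[
\Psi(D)=\text{const}+\sum_i\tau(H_iD_i)+\sum_l\pm\,\tau\big(D_{i_l}T_lD_{j_l}T_l^\top\big).
\]
Here $H_i=H_i^\top$ and $T_l$ are rational $N\times N$ matrices. Their norms, the number of variables and the number of terms are bounded by constants. Write $\max_n\Psi$ for the maximum over reflections of size $Nn$.

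\subsubsection*{Step 1: From a game to a trace form}

We construct $\Psi$ with
\begin{equation}\label{s1}
\underline v_n\le\max\nolimits_n\Psi\le\overline v_n+\eta\qquad\text{for all }n.
\end{equation}
Let $O$ be a permutation matrix on $\{1,\dots,M\}$ whose cycles are the sets $\{e:x_e=x\}$. Label the indices $e$ by distinct binary strings of length $\lceil\log_2M\rceil$. For each string $w$ put $\Sigma_w=\diag((-1)^{w\cdot e})$. Let $\mathcal L$ be the list of all $O^j\Sigma_w$, with $j$ running over one period of $O$. Averaging conjugation over $\mathcal L$ deletes the blocks with $e\ne e'$, and averages the diagonal blocks over each set $\{e:x_e=x\}$. Define $\mathcal L'$ in the same way from the questions $x_e'$.

Let $\Omega$ be the projective plane over a prime field, with $|\Omega|\ge|\mathcal L|,|\mathcal L'|$. The group $SL_3(\mathbb Z)$ acts doubly transitively on $\Omega$. We work on $\R^M\otimes\R^\Omega$, so $N=M|\Omega|$. Let $U_1,\dots,U_6$ be the permutations of the second factor given by the elementary matrices. Assign a member $O_\xi$ of $\mathcal L$ to each $\xi\in\Omega$, using each member at least $|\Omega|/(2|\mathcal L|)$ times, and put $U_0=\sum_\xi O_\xi\otimes e_\xi e_\xi^\top$.

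Let $\mathcal A$ be the algebra of matrices $\bigoplus_eI_\Omega\otimes Z^{x_e}$, where the $Z^x$ are $n\times n$. Its members commute with $U_0,\dots,U_6$. Conversely, we claim that if $\|Z\|\le1$, then
\begin{equation}\label{rigid}
\min_{Z'\in\mathcal A}\|Z-Z'\|_2=O\big(\varrho(Z)+|\Omega|^{-1/2}\big),\qquad \varrho(Z)^2:=\sum_{i=0}^6\|U_iZU_i^\top-Z\|_2^2.
\end{equation}

To prove this, view $Z$ as an array of blocks indexed by $\Omega\times\Omega$. By Lemma \ref{T}, $Z$ is within $O(\varrho(Z))$ of its projection onto the invariant matrices. By double transitivity, this projection replaces the diagonal blocks by their average $Z_0$ and the other blocks by their average $Z_1$. The sum of all blocks and the sum of the diagonal blocks each have norm at most $|\Omega|$. So $\|Z_1\|\le2/(|\Omega|-1)$, and the off-diagonal part has $\|\cdot\|_2$-norm at most $2(|\Omega|-1)^{-1/2}$.

Thus $Z$ is within $O(\varrho(Z)+|\Omega|^{-1/2})$ of $Z_0\otimes I_\Omega$, and conjugation by $U_0$ moves $Z_0\otimes I_\Omega$ by at most the same order. By convexity, the square of this displacement satisfies
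\[
\frac1{|\Omega|}\sum_\xi\|O_\xi Z_0O_\xi^\top-Z_0\|_2^2\ \ge\ \frac12\Big\|\frac1{|\mathcal L|}\sum_{U\in\mathcal L}UZ_0U^\top-Z_0\Big\|_2^2.
\]
The average on the right, tensored with $I_\Omega$, belongs to $\mathcal A$. This proves \eqref{rigid}. Define $\mathcal A'$ and $\varrho'$ likewise from $\mathcal L'$.

Let $V_{ab}=\diag_e(V_e(a,b))\otimes I_\Omega$. For orthogonal projections $X_a,Y_b$ of size $Nn$, set
\begin{align*}
\mathcal P&=\Big\|\sum_aX_a-I\Big\|_2^2+\Big\|\sum_bY_b-I\Big\|_2^2+\sum_a\varrho(X_a)^2+\sum_b\varrho'(Y_b)^2,\\
\Psi&=\sum_{a,b}\tau(X_aV_{ab}Y_bV_{ab})-\lambda\mathcal P,
\end{align*}
where $\lambda$ is a constant integer divisible by $4$. Write each projection as $(I+D)/2$. Repeating terms to produce integer coefficients shows that $\Psi$ is a trace form.

A projective strategy gives $X_a\in\mathcal A$ and $Y_b\in\mathcal A'$ with $\mathcal P=0$ and $\Psi$ equal to its value. This is the lower bound in \eqref{s1}.

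For the upper bound, let $\tilde X_a$ be the nearest point of $\mathcal A$ to $X_a$. It is obtained by averaging diagonal blocks, so $0\le\tilde X_a\le I$. The sum $\tilde X=\sum_a\tilde X_a$ satisfies $\|\tilde X-I\|_2\le\sqrt{\mathcal P}$. Put $\hat X_a=\phi(\tilde X)\tilde X_a\phi(\tilde X)\in\mathcal A$, where $\phi(t)=\max(t,1)^{-1/2}$. Then
\[
\sum_a\hat X_a\le I,\qquad\|\hat X_a-\tilde X_a\|_2\le2\|\phi(\tilde X)-I\|_2\le\sqrt{\mathcal P}.
\]
Define $\hat Y_b$ in the same way. Adding the deficits to one answer produces a strategy and cannot lower the value. By \eqref{rigid}, for a constant $C_1$ that depends only on $q$,
\[
\Psi\le\overline v_n+C_1\big(\sqrt{\mathcal P}+|\Omega|^{-1/2}\big)-\lambda\mathcal P\le\overline v_n+\frac{C_1^2}{4\lambda}+C_1|\Omega|^{-1/2}.
\]
Taking $\lambda$ and $|\Omega|$ larger than suitable constants proves \eqref{s1}.

If each question occurs at most five times, then $O$ has order at most $60$, and the construction takes polynomial time. All later steps take time polynomial in $N$.

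\subsubsection*{Step 2: Making all interactions negative}

For each quadratic term $\pm\tau(D_iTD_jT^\top)$, introduce new reflections $E_1,E_2,E_3$, and write $E_0=D_j$. Replace the term by $-\tau(D_iTE_3T^\top)$ if its sign is positive, and by $-\tau(D_iTE_2T^\top)$ otherwise. For a constant integer $w$, add
\[
-w^2\sum_{l=1}^3\big(1+\tau(E_{l-1}E_l)\big)=-\frac{w^2}2\sum_{l=1}^3t_l^2,\qquad t_l=\|E_{l-1}+E_l\|_2 .
\]
The choice $E_l=(-1)^lD_j$ reproduces the original term. Any other choice exceeds it by at most
\[
\sum_l\big(\|T\|^2t_l-w^2t_l^2/2\big)\le3\|T\|^4/(2w^2).
\]
For large $w$, the resulting form $\Psi'$ therefore satisfies
\begin{equation}\label{s2}
\underline v_n\le\max\nolimits_n\Psi'\le\overline v_n+2\eta .
\end{equation}

Now take two sets of variables and consider $\Psi'(D)+\Psi'(-D')$. Its maximum is $2\max_n\Psi'$, and it is attained with $D'=-D$. After dropping the constant and renaming the variables $D_1,\dots,D_u$, this form is
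\[
\Psi''(D)=\sum_i\tau(H_iD_i)-\sum_{i<j}\tau(D_iC_{ij}D_jC_{ij}^\top),
\]
since each pair of distinct variables occurs in at most one term. Here $u$ is an even constant. At every level, some maximizer has $\sum_i\tr D_i=0$.

\subsubsection*{Step 3: From many reflections to one subspace}

Put $P=uN$ and use $u\times u$ block matrices. Let $C$ be the symmetric matrix with blocks $C_{ij}$ above the diagonal and zero diagonal blocks. Let $H_0=\diag(H_1,\dots,H_u)$. Let $\Lambda$ be the self-adjoint linear map that multiplies block $(i,j)$ by $|i-j|$. For a small rational $\delta>0$, define
\[
K=\diag(I,2I,\dots,uI),\qquad \Xi=2\delta\Lambda C+\delta^2H_0,\qquad H=\Xi/4-K^2 .
\]
These matrices have bounded norms, and $\|\Xi\|=O(\delta)$. For an orthogonal projection $\Pi$ put
\[
Q(\Pi)=\tr(\Pi H)+\|\Pi K\Pi\|_F^2 .
\]
We claim that, for a computable rational $\alpha_1$ independent of $n$,
\begin{equation}\label{s3}
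\frac1{nP}\max_{\operatorname{rank}\Pi=nP/2}Q(\Pi)=\alpha_1+\frac{\delta^2}{4u}\big(\max\nolimits_n\Psi'+O(\delta)\big).
\end{equation}

Write $R=2\Pi-I$. This is a reflection, and the rank condition says that $\tr R=0$. Since
\[
\|\Pi K\Pi\|_F^2=\tr(\Pi K^2)-\tfrac12\|\Pi K-K\Pi\|_F^2=\tr(\Pi K^2)-\tfrac18\|\Lambda R\|_F^2,
\]
we have
\[
8Q(\Pi)=\tr\Xi+\Theta(R),\qquad\Theta(R):=\langle\Xi,R\rangle-\|\Lambda R\|_F^2 .
\]
For a block-diagonal reflection $D=\diag(D_1,\dots,D_u)$, put $X^\pm=(X\pm DXD)/2$. The maps $X\mapsto X^\pm$ are complementary orthogonal projections that commute with $\Lambda$. Direct expansion gives
\[
\Phi(D):=\|C^-\|_F^2+\tr(H_0D)=\tfrac12\|C\|_F^2+nN\,\Psi''(D).
\]
So \eqref{s3} follows once we show that the maximum of $\Theta$ over reflections of trace zero is $\delta^2\max\Phi+O(\delta^3nP)$.

\emph{Upper bound.} Let $R_0$ be the block-diagonal part of $R$, and take $D=\operatorname{sign}R_0$, with $\operatorname{sign}0=1$. As $\|R_0\|\le1$,
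\[
\|R-D\|_F^2=2\tr(I-|R_0|)\le2\tr(I-R_0^2)=2\|R-R_0\|_F^2\le2\|\Lambda R\|_F^2 .
\]
Any two reflections satisfy $R^+-D=-\frac12D(R-D)^2$. Therefore
\[
|\langle\Xi,R^+-D\rangle|\le\tfrac12\|\Xi\|\,\|R-D\|_F^2\le\|\Xi\|\,\|\Lambda R\|_F^2 .
\]
Next, $\langle\Xi,D\rangle=\delta^2\tr(H_0D)$. Since $D$ commutes with $R_0$, the diagonal blocks of $R^-$ vanish. Hence $\langle\Xi,R^-\rangle=2\delta\langle C^-,\Lambda R\rangle$. With $t=\|\Lambda R\|_F$ we obtain
\begin{align*}
\Theta(R)&\le\delta^2\tr(H_0D)+2\delta\|C^-\|_F\,t-(1-\|\Xi\|)t^2\\
&\le\delta^2\tr(H_0D)+\frac{\delta^2\|C^-\|_F^2}{1-\|\Xi\|}=\delta^2\Phi(D)+O(\delta^3nP).
\end{align*}

\emph{Lower bound.} Take a maximizer $D$ of $\Phi$ with trace zero. Let $X$ be the matrix with zero diagonal blocks and $\Lambda X=C^-$. It is symmetric, has bounded norm and anticommutes with $D$. Thus $(D+\delta X)^2=I+\delta^2X^2$, and
\[
R=(D+\delta X)(I+\delta^2X^2)^{-1/2}
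\]
is a reflection. Its trace is an integer that is continuous in $\delta$, so it is zero. Finally $\|R-D-\delta X\|=O(\delta^2)$, and substitution gives $\Theta(R)=\delta^2\Phi(D)+O(\delta^3nP)$.

This proves \eqref{s3}. Fix $\delta$ so that its error term $O(\delta)$ is at most $\eta$ in absolute value.

\subsubsection*{Step 4: From a subspace problem to a time series}

Let $a>0$ be a small rational constant. For $B$ with $r$ orthonormal columns, write $\Pi=BB^\top$ and $X_B=B^\top XB$. Both constructions below commute with the Kronecker product with $I_n$. Level $n$ is therefore the panel of $n$ independent copies.

\emph{Forecasts 1 and 2.} Take the VAR(1) with
\[
\Gamma_0=I-4aK+4a^2H,\qquad\Gamma_1=\tfrac12\Gamma_0+aK .
\]
For small $a$ we have $\Gamma_0\pm\Gamma_1>0$, so this process exists, and it satisfies Assumption \ref{a2}. Regressing $k_{t+1}$ on $k_t$ explains the variance
\[
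\tfrac14\tr\Gamma_{0,B}+a\tr K_B+a^2\tr(K_B\Gamma_{0,B}^{-1}K_B)=\tfrac r4+a^2Q(\Pi)+O(a^3r).
\]
Since $\Gamma_{h+1}=(\frac12I+aK\Gamma_0^{-1})\Gamma_h$, the covariance of the regression residual with $k_{t-h}$ is
\[
a\big(B^\top K\Gamma_0^{-1}\Gamma_hB-K_B\Gamma_{0,B}^{-1}B^\top\Gamma_hB\big).
\]
This expression is linear in $\Gamma_h$, and it vanishes if $\Gamma_h$ is replaced by $2^{-h}\Gamma_0$. As $\|\Gamma_h-2^{-h}\Gamma_0\|=O(ah(3/4)^h)$, its norm is $O(a^2h(3/4)^h)$. The spectral density is at least $(1/3-O(a))I$, so $\mathcal T^{-1}$ is bounded. All further lags together thus add $O(a^4r)$ to the gain, and
\[
G_2(B)=r/4+a^2\big(Q(\Pi)+O(ar)\big).
\]
Every subspace has an orthonormal basis in which $K_B$ is diagonal. Applying the last formula to each column of such a basis gives the same expansion for $G_1(B)$. Since $G_1\le G_2$, the optima $G_1^*(r)$ and $G_2^*(r)$ both equal $r/4+a^2(\max Q+O(ar))$.

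\emph{Forecast 3.} Let $\chi>2u$ be a large constant integer. Choose a rational diagonal matrix $J$ within $a^2$ of $(\chi^2I-K^2)^{1/2}$. Take the moving average with
\[
\Gamma_0=I,\qquad\Gamma_1=aK,\qquad\Gamma_2=-a(J+aH).
\]
It satisfies Assumption \ref{a2} when $a$ is small in terms of $\chi$. Here $\mathcal T=I+\mathcal E$, where $\|\mathcal E\|=O_\chi(a)$ and $\mathcal E$ has zero diagonal blocks. Inserting $\mathcal T^{-1}=I-\mathcal E+O_\chi(a^2)$ in \eqref{gain} gives
\[
G_3(B)=\tr\big(\Pi(\Gamma_1^2+\Gamma_2^2)\big)-2\tr(\Gamma_1\Pi\Gamma_1\Pi\Gamma_2)+O_\chi(a^4nP).
\]
We have $K^2+J^2=\chi^2I+O_\chi(a^2)$ and $J=\chi I+O(1/\chi)$. Hence
\[
G_3(B)=a^2\chi^2r+2a^3\chi\Big(Q(\Pi)+O(nP/\chi^2)+O_\chi(anP)\Big).
\]

\subsubsection*{Completion of the proof}

Take $r=nP/2$. Choose $\chi$ large and then $a$ small, so that the error terms that accompany $Q$ in Step 4 total at most $\eta\delta^2nP/(4u)$. Combine Step 4 with \eqref{s2} and \eqref{s3}. For each $i$ we obtain a computable rational $\alpha$, and a rational $\beta>0$ that does not depend on the game, such that
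\[
\alpha+\beta(\underline v_n-2\eta)\le g_i(n)\le\alpha+\beta(\overline v_n+4\eta)\qquad\text{for every }n.
\]
Put $\gamma=\alpha+\beta(s+4\eta)$, and let $c$ be the least value of $4\beta\eta$ over the three forecasts. Then $\underline v_n=1$ implies $g_i(n)\ge\gamma+c$, and $\overline v_n\le s$ implies $g_i(n)\le\gamma$.

Taking $n=1$ and using Lemma \ref{games}(i) proves Theorem \ref{t3}. Taking the supremum over $n$ and using \eqref{limit} and Lemma \ref{games}(ii) gives the map in Theorem \ref{t4}. An approximation of $g_i(\infty)$ to within $c/3$ would then decide the halting problem. \qed

\end{document}
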